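\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\MinNN}{\texttt{MinNN}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bt}{bot}
\DeclareMathOperator{\vc}{vc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Reducing Nearest Neighbor Training Sets Is Hard\\ Even for a Fixed Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{reduced training set} of a set $P$ of $n$ red and blue points in $\R^d$ is a subset with the same nearest-neighbor classification on all of $\R^d$. Rohrer and Weber showed that finding a smallest one is \NP-hard for $d\geq 2$, using instances whose decision boundary draws an entire Boolean formula. We show that the boundary need not carry any information. In the plane, the problem is \NP-complete even if the red region is one fixed union of two disjoint quadrants, so that the boundary consists of four rays. For convex red regions in fixed dimension we prove a dichotomy. If the affine functions defining the facets span a space of dimension at most three, the problem can be solved in polynomial time. This covers all convex regions in the plane. For every other fixed rational convex polyhedron, and in particular for every rational polytope of dimension at least three, the problem is \NP-complete, and it is \NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ for every $\varepsilon>0$.
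\end{abstract}

\section{Introduction}
A nearest-neighbor classifier stores a labelled training set and answers each query with the label of the closest stored point. Its space and query time depend on the number of stored points, so one would like to discard as many as possible without changing any answer. Eppstein~\cite{eppstein} gave an output-sensitive algorithm for discarding all points that do not contribute to the decision boundary, and suggested that finding a smallest equivalent subset is much harder. Rohrer and Weber~\cite{rw} confirmed this. They showed that the problem is easy in general position and on the line, but \NP-complete in every dimension $d\geq2$.

Their hard instances have a complicated decision boundary, which outlines a gadget for every variable and clause of a formula. Training set reduction is most attractive in the opposite situation, where many points describe a simple classifier. One may therefore hope for an efficient algorithm when the boundary has few pieces, or when one of the classes occupies a convex region. In this paper we show that the first hope fails already in the plane, and we determine exactly when the second is justified.

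\subsection{Definitions}
The dimension $d$ is fixed throughout. A \emph{training set} is a set $P$ of $n$ points with rational coordinates, labelled red or blue, in which both labels occur. A query point receives the set of labels of its nearest neighbors in $P$.

\begin{definition}[\cite{rw}]
A \emph{reduced training set} of $P$ is a subset that gives every point of $\R^d$ the same set of labels as $P$ does. The problem $d$-\MinNN{} asks whether $P$ has a reduced training set with at most $k$ points.
\end{definition}

The \emph{red region} of $P$ is the union $K$ of the closed Voronoi cells of its red points, and we say that $P$ \emph{induces} $K$. This set determines the classification: its interior is red, its complement is blue, and its boundary receives both labels.

\begin{definition}
For a fixed set $K\subset\R^d$, the problem $\MinNN(K)$ is the restriction of $d$-\MinNN{} to training sets that induce $K$.
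\end{definition}

All these problems are in \NP~\cite{rw}. A \emph{convex polyhedron} is a full-dimensional intersection of finitely many rational closed halfspaces, other than $\R^d$. For each of its facets $F$ we fix an affine function $h_F$ that vanishes on $F$ and is positive in the interior.

\begin{definition}
The \emph{rank} of a convex polyhedron is the dimension of the linear span of the functions $h_F$.
\end{definition}

The rank is at most $d+1$ and at most the number of facets. A bounded polyhedron has rank exactly $d+1$.

\subsection{Results}
We begin with the tractable case, which marks the limit of our lower bounds.

\begin{theorem}\label{thm:easy}
In every fixed dimension, a smallest reduced training set can be found in polynomial time if the red region is a convex polyhedron of rank at most three. The region need not be fixed.
\end{theorem}

Thus a single convex region in the plane is easy, however many sides it has. Our main result is that two convex regions with two sides each are hard.

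\begin{theorem}\label{thm:plane}
Let $K_0=\{(x,y): x\geq-1,\ y\geq1\}\cup\{(x,y): x\leq 1,\ y\leq-1\}$. Then $\MinNN(K_0)$ is \NP-complete.
\end{theorem}

Beyond rank three, no convex region is easy.

\begin{theorem}\label{thm:convex}
For every fixed convex polyhedron $K$ of rank at least four, $\MinNN(K)$ is \NP-complete. Moreover, for every $\varepsilon>0$ it is \NP-hard to approximate the size of a smallest reduced training set within a factor $2^{\log^{1-\varepsilon}n}$ on training sets that induce $K$.
\end{theorem}

\subsection{Discussion}
Theorem~\ref{thm:plane} strengthens the hardness theorem of~\cite{rw} to a single classifier, and it extends to $K_0\times\R^{d-2}$ by embedding. Unless $\mathsf P=\NP$, there is no algorithm with running time $n^{f(w)}$ for decision boundaries with $w$ flat pieces, for any function $f$. Theorems~\ref{thm:easy} and~\ref{thm:convex} classify all convex classifiers. For example, three facets are easy in every fixed dimension, while every rational tetrahedron in $\R^3$ is hard, although five freely placed points suffice to induce it. The difficulty lies entirely in which points are available.

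Our instances are not in general position, as is to be expected from~\cite{rw}. We do not classify the nonconvex regions. In particular, we leave open whether three boundary lines, or a fixed bounded region, can be hard in the plane. Theorem~\ref{thm:plane} makes no claim about approximation.

\subsection{Related Work}
The closest work is that of Rohrer and Weber~\cite{rw}. Heath and Kasif~\cite{heath} proved that it is \NP-hard to find the fewest freely placed sites whose Voronoi diagram contains a given planar tessellation. Both reductions encode the instance in the boundary to be reproduced. The points that contribute to the boundary can be found by the algorithms of Clarkson~\cite{clarkson}, Eppstein~\cite{eppstein} and Flores-Velazco~\cite{flores}.

A \emph{consistent subset} only has to classify the training points correctly. Finding a smallest one is \NP-hard, but takes polynomial time in the plane when only one point is red~\cite{wilfong,biniaz}. Gottlieb, Kontorovich and Nisnevitch~\cite{gottlieb} derived hardness of approximation in metric spaces from Label Cover. These results do not prescribe the classifier away from the training points.

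Several of our tools have precedents. That a boundary wall forces a pair of mirror images is the basis of~\cite{heath,rw}, and inducing a polytope by reflecting one point in its facets is standard, see~\cite[Lemma~1]{gunn}. Dynamic programming over an unknown Voronoi diagram is used in~\cite{marx,biniaz}. Spirals created by propagating points across edges occur in Bishop's work on nonobtuse triangulation~\cite{bishop}, and repeated reflection across lines occurs in tiling billiards~\cite{davis}.

\subsection{Proof Techniques}
For Theorem~\ref{thm:easy}, we project the problem to a convex polygon. Every cell of an optimal solution touches the boundary, and this allows a dynamic program.

For Theorem~\ref{thm:plane}, we place pairs of mirror images along the four rays. A pair selected on one ray intrudes on a neighboring ray, where it has to be hidden by nearby pairs. Reflecting in the four rays in turn gives a translation, so these dependencies wind outwards in a spiral. Four rays can thus simulate arbitrarily many rows of a grid, on which we encode planar vertex cover.

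For Theorem~\ref{thm:convex}, we put a tiny saddle-shaped grid of points between a vertex and a facet of $K$. Seen from the vertex, the grid falls apart into rows. Seen from the facet, it falls apart into columns. Rows and columns then act as the wires of a circuit and can cross freely.

\subsection{Paper Overview}
Section~\ref{sec:mirror} collects basic facts. Sections~\ref{sec:easy}, \ref{sec:plane} and~\ref{sec:convex} prove Theorems~\ref{thm:easy}, \ref{thm:plane} and~\ref{thm:convex}, and are independent of each other.

\section{Mirror Images}\label{sec:mirror}
For a $(d-1)$-dimensional convex set $F$, let $p^F$ be the mirror image of $p$ in the hyperplane spanned by $F$.

\begin{lemma}\label{lem:mirror}
Let $Q$ induce $K$, and let $F\subseteq\partial K$ be convex and $(d-1)$-dimensional. For a dense set of points $z\in F$, the nearest neighbors of $z$ in $Q$ are a red point $p$ and the blue point $p^F$.
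\end{lemma}
\begin{proof}
Every $z\in F$ has nearest neighbors of both labels. Choose $z$ outside all bisectors of $Q$ other than the hyperplane of $F$.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $K$ be a union of disjoint convex polyhedra $K_1,\dots,K_t$. Let $Q$ have its red points in the interior of $K$ and its blue points outside $K$. If every $z\in\partial K_i$ is equally far from $Q\cap K_i$ and from the set of blue points, for all $i$, then $Q$ induces $K$.
\end{lemma}
\begin{proof}
Let $z\in\partial K_i$, and let $r\in K_j$ be red with $j\neq i$. The segment $zr$ meets $\partial K_j$ in a point to which some blue point is at least as close as $r$. This blue point is also at least as close to $z$ as $r$ is. Hence all of $\partial K$ receives both labels.

Now let $x$ be in the interior of $K$ and let $b$ be blue. The segment $xb$ meets $\partial K$ in a point $z\neq x$, and some red $r$ has $|z-r|\leq|z-b|$. As $r\neq b$, the triangle inequality gives $|x-r|<|x-b|$. Points outside $K$ are symmetric.
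\end{proof}

Let $K$ be a convex polyhedron and $R$ a nonempty finite subset of its interior. A point $p\in R$ \emph{sees} a facet $F$ if it is the unique nearest neighbor in $R$ of some point of $F$. No bisector of $R$ contains a facet, so the points with a unique nearest neighbor are dense in every facet. Let $B(R)=\{p^F: p\in R\text{ sees }F\}$.

\begin{lemma}\label{lem:sees}
Every training set that induces $K$ and has the red points $R$ contains $B(R)$. Conversely, $R\cup B$ induces $K$ whenever $B(R)\subseteq B\subseteq\{p^F:p\in R,\ F\text{ a facet}\}$. Finally, $|B(R)|$ is the number of pairs $(p,F)$ such that $p$ sees $F$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:mirror}. For the second, no point of $K$ is closer to $p^F$ than to $p$, and a dense subset of $\partial K$ is as close to $B(R)$ as to $R$. So Lemma~\ref{lem:boundary} applies. For the third, suppose that $p$ sees $F$ and that $p^F=q^G$ with $q\in R$ and $G\neq F$. Take $z$ in the relative interior of $F$ with nearest neighbor $p$. Then $|z-q|<|z-q^G|=|z-p|$, a contradiction.
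\end{proof}

\section{Convex Regions of Small Rank}\label{sec:easy}
In this section we prove Theorem~\ref{thm:easy}. We compute $K$ from the Voronoi diagram of $P$. By Lemma~\ref{lem:sees}, we are looking for a nonempty set $R$ of red points with $B(R)\subseteq P$ that minimizes $|R|+|B(R)|$. In an optimal $R$ every point sees a facet, since it could otherwise be dropped.

\paragraph{Projecting to a polygon.}
The nearest neighbors of $x$ are the points $p$ minimizing the affine function $f_p(x)=|p|^2-2\langle p,x\rangle$. Let $\mathcal L$ be the span of the $h_F$, and put $p$ and $q$ in the same \emph{class} if $f_p-f_q\in\mathcal L$. We regard affine functions as linear functions on $\R^{d+1}$, identifying $x$ with $(x,1)$.

\begin{lemma}\label{lem:class}
Every smallest reduced training set $Q$ lies in one class.
\end{lemma}
\begin{proof}
Choose $w\in\R^{d+1}$ on which $\mathcal L$ vanishes, such that $f_p(w)\neq f_q(w)$ for all $p,q\in Q$ in different classes. Replacing $w$ by $-w$ if necessary, assume that its last coordinate is nonnegative. The set $Q'$ of points $p\in Q$ minimizing $f_p(w)$ lies in one class.

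For $x\in\R^d$ and large $t$, the vector $(x,1)+tw$ is a positive multiple of some $(x',1)$. The nearest neighbors of $x'$ in $Q$ are those of $x$ in $Q'$. Each $h_F$ has the same sign at $x$ and $x'$, so $P$ classifies the two points equally. Thus $Q'$ is a reduced training set, and $Q'=Q$.
\end{proof}

We try every class. Let $C$ be its set of red points, fix $p_0\in C$, and put $g_p=f_p-f_{p_0}\in\mathcal L$.

If the rank is at most two, then $K$ has at most two facets. On each facet, all $g_p$ are multiples of one nonnegative function, so only one point of $R\subseteq C$ sees it. Hence an optimal $R$ has at most two points, and we use exhaustive search.

If the rank is three, a basis of $\mathcal L$ defines a linear map $\R^{d+1}\to\R^3$, and the $g_p$ and $h_F$ become linear functions on $\R^3$. The closed cone spanned by $K\times\{1\}$ maps to a pointed three-dimensional polyhedral cone. Its section with the plane $\sum_Fh_F=1$ is a convex polygon $\Delta$. Each facet $F$ corresponds to a side $\Delta_F$, and there may be a further side if $K$ is unbounded. A point $p\in R$ sees $F$ if and only if $g_p$ is the unique minimum of $\{g_q:q\in R\}$ somewhere on $\Delta_F$. Two different functions $g_p$ agree in at most one point of $\Delta_F$.

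\paragraph{Triangulations.}
Consider the lines $g_p=g_q$ and the lines through the sides of $\Delta$, and call their crossings in $\Delta$ \emph{nodes}. For each $p\in C$ pick an interior point $y_p$ of $\Delta$ at which $g_p$ is the unique minimum over $C$, and which is on no line through two nodes. A slight perturbation of the image of $p$ will do.

A \emph{tile} is a triangle spanned by nodes, together with a \emph{name} $p\in C$. It costs $1$ if it contains $y_p$, and $0$ otherwise. In addition, each of its edges on a side $\Delta_F$ costs $1$ if $p^F\in P$, and $\infty$ otherwise. Two tiles with a common edge and names $p,q$ \emph{agree} if $g_p\leq g_q$ on the first and $g_q\leq g_p$ on the second. A triangulation of $\Delta$ by tiles is \emph{valid} if adjacent tiles agree.

Take a valid triangulation of finite cost, and let $R$ be its set of names. The function that equals $g_p$ on the tiles named $p$ is continuous, and concave across every edge. It is therefore concave on $\Delta$ and equals $\min_{p\in R}g_p$. So for each $p\in R$ the tile containing $y_p$ is named $p$, and if $p$ sees $F$, then a tile named $p$ has an edge on $\Delta_F$. Hence $B(R)\subseteq P$, and the cost is at least $|R|+|B(R)|$.

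Conversely, let $R\subseteq C$ be optimal. The regions in which the functions $g_p$, $p\in R$, are minimal subdivide $\Delta$ into convex cells that meet edge to edge, and every cell has a vertex on $\partial\Delta$. Triangulate each cell by a fan from such a vertex. This gives a valid triangulation $T$ of cost $|R|+|B(R)|$ in which every interior vertex has an edge to $\partial\Delta$. Choose one such edge for each interior vertex, and cut $\Delta$ along the chosen edges. We obtain a triangulated disk without interior vertices, so its dual graph is a tree of maximum degree three. Root this tree. The tiles of a proper subtree are separated from the other tiles by at most three edges: one uncut edge and the chosen edges at its endpoints.

\paragraph{The algorithm.}
A \emph{piece} is a nonempty set of tiles with disjoint interiors. An edge of one of its tiles is \emph{open} if it is neither on $\partial\Delta$ nor shared with an agreeing tile of the piece. The \emph{signature} of the piece lists its open edges together with their tiles. The signature determines the area covered by the piece, because it determines where the indicator function of this area jumps inside $\Delta$. A piece without open edges is a valid triangulation.

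There are polynomially many signatures with at most three edges. For each we store the cheapest piece found so far. In one round, we combine every tile with every choice of at most three stored pieces, and update the table whenever the result is a piece with at most three open edges. Pieces with the same signature are interchangeable. So, by induction, after $j$ rounds every subtree of $T$ with at most $j$ tiles is matched by a stored piece with the same signature and no greater cost. After polynomially many rounds we have found a valid triangulation that is at least as cheap as $T$. This proves Theorem~\ref{thm:easy}.

\section{NP-Completeness for Two Quadrants}\label{sec:plane}
We prove Theorem~\ref{thm:plane} by reduction from vertex cover in planar graphs, which is \NP-complete~\cite{gjs}. We first encode a planar graph $G$ in a sequence of rows, and then wind these rows around the quadrants. We write $\vc(G)$ for the size of a smallest vertex cover.

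\subsection{Rows}
Every planar graph has a visibility representation, which can be computed in polynomial time~\cite{rt,tt}. Its vertices are disjoint vertical segments, and each edge is a horizontal segment that joins its two vertices and meets no other vertex. After extending the vertical segments slightly and perturbing, the vertices have distinct $x$-coordinates and the edges have distinct heights. Number the vertices $1,\dots,N$ from left to right, and give each a further distinct height on its own segment.

Sorting by height arranges the vertices and edges into a sequence of $\Phi$ \emph{events}. A vertex is \emph{alive} at the events whose heights its segment covers. These form an interval that contains the vertex itself and its edges. At an edge $uv$, no vertex between $u$ and $v$ is alive.

Let $s=2h+1$ be the smallest odd multiple of $3$ with $s\geq40N+33$, so that $3$ divides $h-1$. Put $I=\{-h,\dots,h\}$ and $c_w=20w$. A \emph{row} is a set of \emph{candidates} in $I$, some of which will be \emph{selected}. A \emph{gap} is an interval between consecutive selected numbers. A selection is \emph{dense} if among any four consecutive numbers of $I$ one is selected.

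The row of an event contains the following \emph{blocks} of candidates.
\begin{itemize}
\item If the event is a vertex $u$: the numbers $c_u-4,\,c_u-2,\,c_u,\,c_u+2,\,c_u+4$.
\item If the event is an edge $uv$ with $u<v$: the even numbers from $c_u-2$ to $c_v+2$, except that $c_u+4,\,c_u+6$ are replaced by $c_u+3,\,c_u+5,\,c_u+7$.
\item For every other alive vertex $w$: the numbers $c_w-2,\,c_w,\,c_w+2,\,c_w+4$.
\end{itemize}
The blocks are at distance at least $11$ from each other and from $\pm(h-1)$. We fill these stretches, out to $\pm(h-1)$, with candidates at steps of $3$ and $2$, where every step of $2$ lies between two steps of $3$. This is possible for every length of at least $11$.

\begin{lemma}\label{lem:event}
For every event $j$ we can compute a number $n_j$ with the following property. Let $U$ be a set of vertices, and consider the dense selections in the row of $j$ that omit $c_w$, for alive $w$, exactly if $w\in U$. Their minimum size is $n_j+1$ if $j$ is a vertex in $U$ or an edge with no endpoint in $U$. Otherwise it is $n_j$.
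\end{lemma}
\begin{proof}
A dense selection contains all filling candidates and both ends of every block. Within a block, two consecutive steps sum to at most $4$, and three sum to at least $5$. So the selection is dense exactly if the omitted candidates form an independent set in the paths formed by the inner candidates of the blocks.

For a block of the third kind, the path has two vertices, and we can omit one of them whether or not $w\in U$. For a vertex $u$, the path has three vertices with $c_u$ in the middle. We can omit one if $u\in U$, and two otherwise. For an edge $uv$, the path has an even number $2r$ of vertices and ends in $c_u$ and $c_v$. We can omit $r$ if we omit one or both ends, and $r-1$ otherwise.
\end{proof}

Put $\Lambda=10^5s^2\Phi$. The \emph{program} is the following sequence of rows. It starts with the \emph{breaking row}, whose candidates are the numbers of $I$ not divisible by $3$. Then, for each event in order, come a \emph{transition row}, a \emph{phase} of $\Lambda$ copies of the row of the event, and another transition row. A transition row has all of $I$ as candidates, with one exception: the two transition rows between consecutive phases lack $c_w\pm1$ for every $w$ that is alive at both events.

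Selections in these rows are \emph{linked} if, whenever a row selects $i$ with $|i|<h$, each adjacent row selects one of $i-1,i,i+1$. They are \emph{regular} if the following hold:
\begin{itemize}
\item every row selects one of $-h,-h+1$ and one of $h-1,h$;
\item all gaps have length at most $4$, and at most $3$ in the first and last row;
\item the midpoint of a gap of length $4$ is not selected in an adjacent row.
\end{itemize}
Selecting all candidates is regular, since then all gaps have length at most $3$.

\begin{lemma}\label{lem:program}
Dense and linked selections contain at least $\Lambda(\sum_jn_j+\vc(G))$ candidates in the phases. There are regular selections that contain exactly this many.
\end{lemma}
\begin{proof}
The rows from the first to the last phase in which $w$ is alive contain $c_w$ but not $c_w\pm1$. Linked selections therefore select $c_w$ in all of these rows or in none. Let $U$ be the set of vertices for which they select it in none. The size of $U$ plus the number of edges that it misses is at least $\vc(G)$, so Lemma~\ref{lem:event} gives the bound.

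Conversely, let $U$ be a smallest vertex cover. Use the same optimal selection from Lemma~\ref{lem:event} throughout each phase, and select the whole breaking row. In a transition row, omit exactly the midpoints of the gaps of length $4$ in the adjacent phase. These midpoints are at least $4$ apart. So three consecutive numbers are unselected in a transition row only if they are $c_w-1,c_w,c_w+1$ for some $w\in U$ that is alive on both sides. In this case $c_w\pm2$ are selected, and $c_w$ is omitted in both adjacent rows.
\end{proof}

\subsection{The Training Set}
We work with the region $K=\frac s2K_0$ and scale by $2/s$ at the end. For $\sigma\in\{+,-\}$, let $K^\sigma$ be the quadrant with corner $v^\sigma=\sigma(-\frac s2,\frac s2)$. We call the four boundary rays \emph{walls}. Put $M=20\Phi\Lambda$ and $L=Ms+h-1$.

There are two \emph{tracks}, $+$ and $-$, each a copy of the integers. For $|m|\leq M$, track $\sigma$ holds a row $(\sigma,m)$, whose index $i\in I$ stands for the integer
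\[t=ms+(-1)^mi.\]
The reflection $r_\sigma(t)=-\sigma s-t$ maps row $(\sigma,m)$ to row $(\sigma,-\sigma1-m)$ and preserves indices. We call these two rows \emph{adjacent}, and also the rows $(+,m)$ and $(-,m)$. The rows then form a single path,
\[\dots,(+,2),(-,2),(-,-1),(+,-1),(+,0),(-,0),(-,1),(+,1),(+,-2),(-,-2),\dots\]
In both directions $|m|$ grows by one every two steps. We place the program on consecutive rows of one half of this path, within $0.85M\leq|m|\leq0.9M$. All other rows are \emph{default rows}, whose candidates are the multiples of $3$.

Let $F$ be a wall with corner $v$, unit direction $\mathbf u$ and outer unit normal $\mathbf n$. The two points
\[v+(x+e)\mathbf u\pm(x-e)\mathbf n\]
are said to have \emph{position} $x$ and \emph{offset} $e$ on $F$. Their squared distance from the point $v+2\xi\mathbf u$ of the wall is $2\xi^2+2\varphi_{x,e}(\xi)$, where
\[\varphi_{x,e}(\xi)=(\xi-x)^2-2\xi e+e^2\qquad(\xi\geq0).\]
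For $x>e$, they form a \emph{pair} of $F$ if we label the inner one red and the outer one blue.

Each candidate $t$ of track $\sigma$ gives a pair with position $|t+\sigma s/2|$ on a wall of $K^\sigma$. The wall is the horizontal one if $\sigma t>-s/2$, and the vertical one otherwise. The offset is $\delta_+=1/L$ on track $+$ and $\delta_-=0.95/L$ on track $-$. The only exception is the innermost pair of each wall, which has position $3/2$ and gets offset $0$. The two innermost pairs of a quadrant thus share their red point. In all cases, the blue point of the pair is
\begin{equation}\label{eq:blue}
(t,-t)+\sigma e\,(1,1).
\end{equation}
The outermost pairs have position $L+s/2$ on the horizontal walls and $L-s/2$ on the vertical walls. Finally we add two \emph{guard pairs} with position $L$ on the vertical walls. Their offsets are $2s$ for $K^+$ and $4s$ for $K^-$, and their blue points also have the form~\eqref{eq:blue}, with $t=-\sigma(L+s/2)$. The training set $P$ consists of all these pairs.

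For a wall $F$ of $K^\sigma$, two kinds of points are \emph{intruders}.
\begin{itemize}
\item The red point of a pair with position $x$ and offset $e$ on the other wall of $K^\sigma$. It has position $x$ and offset $-e$ on $F$.
\item The blue point of a pair with offset $e$ of the other quadrant. By~\eqref{eq:blue} it has offset $-e$ on $F$, and its position is the one that its parameter $t$ has on $F$. This position is negative if $t$ lies beyond the corner.
\end{itemize}
Thus, when an intruder comes from a candidate and its position falls into a row of $F$, it comes from the same index of an adjacent row.

\begin{lemma}\label{lem:suff}
Select all candidates of the default rows, and make regular selections in the program. Then the selected pairs and the guard pairs induce $K$. In particular, $P$ induces $K$.
\end{lemma}
\begin{proof}
Fix a wall $F$, a value $\xi\geq0$, and a selected intruder with position $x$ and offset $-e'\leq0$. We find a selected pair of $F$ whose value at $\xi$ is at most
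\[\varphi_{x,-e'}(\xi)=(\xi-x)^2+2\xi e'+e'^2.\]
This suffices by Lemma~\ref{lem:boundary}, because the blue points of the other wall of the same quadrant are no closer to $F$ than their red partners.

We have $|x|\geq3/2$. If $x<0$ or $\xi\leq x/2$, the innermost pair works, since its value is $(\xi-3/2)^2$. So let $\xi>x/2>0$. There are four cases. In each, $e\leq1/L$ denotes the offset of the pairs of $F$ that we use, other than a guard pair.

\emph{The position $x$ is selected on $F$, and the intruder is not from a guard pair.} Then $\varphi_{x,e}(\xi)\leq(\xi-x)^2$, because $\xi>e/2$.

\emph{The position $x$ lies in a gap on $F$, and the intruder is not from a guard pair.} Then one of the two rows involved belongs to the program, so $x\geq0.8L+3$. Gaps between different rows have length at most $3$. By regularity, $F$ therefore has selected positions $x-a$ and $x+b$ with $a,b\geq1$ and $ab\leq3$. If $\xi\leq x-3$, the pair at $x-a$ works, since $(\xi-x)^2-(\xi-x+a)^2\geq5$. Otherwise $\xi\geq0.8L$. The average of the values of the two pairs, with weights $b$ and $a$, is
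\[(\xi-x)^2+ab-2\xi e+e^2.\]
This is small enough, because $2\xi(e+e')\geq4\cdot0.8\cdot0.95>3+e^2$.

\emph{The wall is vertical and $L-s/2+3\leq x\leq L+s/2$.} If $\xi\leq L-s/2$, the pair at $L-s/2$ works. Otherwise, the guard pair of $F$, with offset $g\in\{2s,4s\}$, satisfies
\[\varphi_{L,g}(\xi)-(\xi-x)^2=(x-L)(2\xi-x-L)-2\xi g+g^2\leq s\xi-2\xi g+g^2<0.\]

\emph{The wall is horizontal and the intruder is from a guard pair.} Then $x\in\{L,L+s\}$ and $e'\geq2s$. For the outermost position $x_1=L+s/2$ we have $x+x_1\leq6\xi$, and so
\[\varphi_{x_1,e}(\xi)-\varphi_{x,-e'}(\xi)\leq(x-x_1)(2\xi-x-x_1)-2\xi e'\leq2s\xi-2\xi e'\leq0.\qedhere\]
\end{proof}

For the converse, let $Q$ be a reduced training set of $P$. Call a pair, and its candidate, selected if both of its points are in $Q$. Let $S^\sigma$ be the set of selected candidates of track $\sigma$.

\begin{lemma}\label{lem:own}
Every point of a wall $F$ has a selected pair of $F$ among its nearest neighbors in $Q$.
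\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mirror} and continuity, it suffices to show that a red and a blue point of $P$ that are mirror images in $F$ form a pair of $F$. By~\eqref{eq:blue}, the sum of the coordinates of a blue point is in
\[\{0,\ 2\delta_+,\ -2\delta_-,\ 4s,\ -8s\}.\]
Take the red point of a pair of $K^\sigma$ with offset $e$. Reflecting it in the other wall of $K^\sigma$ gives the sum $-2\sigma e$. This is in the list only for $e=0$, when the point belongs to a pair of that wall too. Reflecting it in a wall of the other quadrant gives a sum $\pm2e\pm2s$, which is never in the list.
\end{proof}

Call a row \emph{inner} if $|m|\leq M-4\sqrt M$. The inner rows form a subpath that contains the program. An integer $t$ is \emph{covered} by a set $X$ if $t\in X$, or if $t-a,t+b\in X$ for some $a,b\geq1$ with $ab\leq3$.

\begin{lemma}\label{lem:cover}
Every $t\in S^\sigma$ within distance $2s$ of an inner row is covered by $S^{-\sigma}$ and by $r_\sigma(S^\sigma)$.
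\end{lemma}
\begin{proof}
The blue point of $t$ intrudes at a position $x\geq3/2$ on a wall of $K^{-\sigma}$, and the selected positions on that wall correspond to elements of $S^{-\sigma}$. Likewise, the red point intrudes on the other wall of $K^\sigma$, whose selected positions correspond to elements of $r_\sigma(S^\sigma)$.

Suppose that $t$ is not covered by one of the two sets, and let $F$ be the corresponding wall. Then for some $(a,b)\in\{(2,2),(1,4),(4,1)\}$, no selected candidate of $F$ has its position in $(x-a,x+b)$. Put $\xi=x+(b-a)/2\geq0$. Since $t$ is near an inner row, $L-\xi\geq3\sqrt{sL}$. At $\xi$, the intruder has value at most
\[\left(\tfrac{b-a}2\right)^2+2\xi/L+1/L^2<5.\]
Every selected candidate of $F$ has value at least $(\frac{a+b}2)^2-2\xi/L$. This is larger, since $ab=4$ and $\xi\leq L-1$. A guard pair of $F$ has value at least $(L-\xi)^2-8sL>5$. This contradicts Lemma~\ref{lem:own}.
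\end{proof}

\begin{lemma}\label{lem:nec}
The selections in the inner rows are dense and linked.
\end{lemma}
\begin{proof}
They are linked by Lemma~\ref{lem:cover}, because $ab\leq3$ implies $a=1$ or $b=1$.

We next show that some $t$ with $|t|<s/2$ is selected. By Lemma~\ref{lem:own}, a selected pair of the horizontal wall of $K^\sigma$ is nearest to $v^\sigma$. Its parameter satisfies $\sigma t>-s/2$. If $\sigma t>s/2$, then by~\eqref{eq:blue} its blue point is strictly closer to $v^{-\sigma}$ than to $v^\sigma$. Then $v^{-\sigma}$ is strictly closer to $Q$ than $v^\sigma$ is, which cannot hold for both signs. So one track has such a $t$, and by Lemma~\ref{lem:cover} the other has a selected candidate within distance $3$ of it.

Call $t\in S^\sigma$ an \emph{end} if $S^\sigma$ misses $(t,t+4]$ or misses $[t-4,t)$. Suppose that an inner row contains an end $t$, say of the first kind. Let $X$ be $S^{-\sigma}$ or $r_\sigma(S^\sigma)$. By Lemma~\ref{lem:cover}, the elements of $X$ near $t$ are covered by $S^\sigma$. No number in $(t,t+4]$ is covered by $S^\sigma$, so $X$ misses this interval. As $t$ is covered by $X$, it follows that $t\in X$. Thus both adjacent rows have an end at the same index as $t$.

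By induction, this index is selected in all inner rows. But the breaking row and the default rows have no candidate in common. So the inner rows contain no end. Starting from the selected candidates found above, each track therefore continues in both directions, with gaps of length at most $4$, until it leaves the inner rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
The set $P$ can be constructed in polynomial time and induces $K$. Let $n_0$ be $\Lambda\sum_jn_j$ plus the number of candidates in the inner default rows. The guard pairs, the breaking row, the transition rows and the rows that are not inner contain at most
\[2+s\bigl(1+2\Phi+16\sqrt M+4\bigr)\leq\Lambda/2\]
pairs. By Lemmas~\ref{lem:program} and~\ref{lem:suff}, there is a reduced training set with at most $2(n_0+\Lambda\vc(G))+\Lambda$ points.

A dense selection in a default row contains all of its candidates. So by Lemmas~\ref{lem:program} and~\ref{lem:nec}, every reduced training set has at least $n_0+\Lambda\vc(G)$ selected pairs. Only two points are shared between pairs, so it has at least $2(n_0+\Lambda\vc(G))-2$ points. Hence $\vc(G)\leq k$ if and only if there is a reduced training set with at most $2(n_0+\Lambda k)+\Lambda$ points.
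\end{proof}

\section{NP-Completeness for Convex Regions}\label{sec:convex}
In this section we prove Theorem~\ref{thm:convex}. We use the following result of Dinur and Safra~\cite{ds}, see also~\cite{cmv}. For every $\varepsilon>0$, given a monotone Boolean formula of size $N$ and an integer $k$, it is \NP-hard to distinguish whether some satisfying assignment sets at most $k$ variables to true, or all of them set more than $2^{\log^{1-\varepsilon}N}k$ variables to true.

\subsection{Circuits on a Grid}
We consider acyclic circuits whose gates are variables, AND gates with two inputs, and OR gates with one or two inputs. A set of gates is \emph{closed} if it contains the output gate, both inputs of each of its AND gates, and some input of each of its OR gates.

Turn a formula of size $N$ into such a circuit, with one gate per variable. Replace each variable by a path of $N$ one-input gates that ends in it. Then subdivide every wire that enters a two-input gate by a one-input gate. The circuit has $\nu=O(N^2)$ gates. If the formula needs $w\geq1$ true variables, the smallest closed set has between $Nw$ and $Nw+O(N)$ gates. So the same hardness of approximation holds for closed sets, after adjusting $\varepsilon$. We may assume that $\nu$ exceeds any constant depending on $K$.

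Put $W=\nu^4$, $D=\nu^3$ and $Y=W-D$. Give the gates distinct rows $y_g\in\{Y+1,\dots,Y+\nu\}$ such that inputs are higher than the gates they feed. Give them distinct integer columns $i_g$ with $|i_g|<\nu$ and the output in column $0$. We require that the inputs of an AND gate lie on different sides of it, and those of an OR gate on the same side. This is possible because the two-input gates and their inputs form disjoint triples.

We define \emph{grid points} of three types.
\begin{itemize}
\item The \emph{row points} are the points $(i_g,y_g)$ for all AND and OR gates $g$.
\item The \emph{column points} are the \emph{root} $(0,0)$ and the points $(i_{g'},y_g)$ for all inputs $g'$ of all gates $g$.
\item The \emph{free points} are $(i_g,y_g)$ for every variable, $(i_g,Y)$ for every gate but the output, and the \emph{anchor} $(0,-W)$. Every OR gate $g$ also gets a free point $(\pm\nu,y_g)$ on the side opposite its inputs.
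\end{itemize}
Each row has at most one row point. In each column, the highest and lowest grid points are not column points, and all others are column points or lie in one of the columns $\pm\nu$.

A set of grid points is \emph{supported} if it satisfies three conditions. It contains the root. Each of its row points has members of the set on both sides in its row. With each of its column points, it contains the highest and the lowest grid point of that column.

The set of all grid points is supported. For any supported set, the gates $g$ for which it contains $(i_g,y_g)$ form a closed set. Conversely, a closed set $Z$ gives a supported set of at most $5|Z|+1$ points: take the root, the points of the gates in $Z$ and of the wires between them, and the free points at the ends of their rows and columns.

\subsection{The Training Set}
For now, assume that $d\geq3$ and that $K$ has a vertex $v$ and a facet $F_0$ not containing $v$. We call $F_0$ the \emph{bottom facet}, and the facets containing $v$ the \emph{top facets}. Let $c$ be a rational point on an open segment from $v$ to a point $z$ in the relative interior of $F_0$. It lies in the interior of $K$. Put $a=v-c$, so that $z=c-\beta a$ for some $\beta>0$, and put $\lambda=1+1/\beta$. Constants in $O$-notation depend only on $K$ and the choices made for it.

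Let $E=a^\perp$ and $\rho=\nu^{-40}$, and write query points as $q=c+ta+\rho\xi$ with $\xi\in E$. The hyperplane of a top facet $G$ has an equation $t=1-\rho\ell_G(\xi)$ with $\ell_G$ linear, and that of $F_0$ has an equation $t=-\beta+\rho\ell_0(\xi)$. The points of $G$ have $\xi$ in the closed cone
\[C_G=\{\xi:\ell_G(\xi)\geq\ell_{G'}(\xi)\text{ for all top facets }G'\}.\]
Since $v$ is a vertex, these cones have only $0$ in common.

Fix a top facet $F_1$ and a rational vector $e_2$ in the interior of $C_{F_1}$. We rescale the inner product so that $|e_2|=1$. Fix a nonzero rational $e_1\in E$ orthogonal to $e_2$, and put $\mu=|e_1|^2$. By compactness, there is an angle $0<\alpha<1$ with two properties:
\begin{itemize}
\item for every unit vector $\theta\in E$ there is a top facet $G(\theta)$ whose cone contains no nonzero vector within angle $\alpha$ of $\theta$;
\item the nonzero vectors within angle $\alpha$ of $e_2$ lie in $C_{F_1}$ and in no other cone $C_G$.
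\end{itemize}
Let $\Theta=\{\theta_1,\theta_2,\dots\}\ni e_2$ be a finite set of rational unit vectors that comes within angle $\alpha/2$ of every direction in $E$. It can be obtained by reflecting $e_2$ in rational hyperplanes.

A red point is specified by a \emph{slope} $x\in E$ and a number $u$, and is placed at
\[p=c+\rho x+\frac{\rho^2u}{2|a|^2}\,a.\]
Expanding gives
\[\rho^{-2}\bigl(|q-p|^2-|q-c|^2\bigr)=|x|^2-tu-2\langle x,\xi\rangle+\frac{\rho^2u^2}{4|a|^2}.\]
All our points will have $|x|=O(\nu^4)$ and $u=O(\nu^8)$. On the top facets and on the bottom facet, respectively, this expression therefore equals
\begin{equation}\label{eq:topbot}
\tp_p(\xi)=|x|^2-u-2\langle x,\xi\rangle,\qquad\bt_p(\xi)=|x|^2+\beta u-2\langle x,\xi\rangle,
\end{equation}
up to an error of at most $\nu^{-20}(1+|\xi|)$.

Let $\eta=\nu^{-6}$. The grid point $(i,y)$ becomes the red point with
\[x=ie_1+ye_2,\qquad u=\mu i^2-y^2/\beta+\eta',\]
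where $\eta'$ is $-\eta$ for row points, $\eta$ for column points, and $0$ for free points. Then
\begin{equation}\label{eq:saddle}
\tp_p(0)=\lambda y^2-\eta',\qquad\bt_p(0)=\beta\lambda\mu i^2+\beta\eta'.
\end{equation}
Apart from $\eta'$, the first value depends only on the row and the second only on the column. For each $\theta_j\in\Theta$ we add a red \emph{guard} with $x=W\theta_j$ and $u=(D^2-W^2)/\beta+j$. It has
\[\tp_p(0)=\lambda W^2-D^2/\beta-j,\qquad\bt_p(0)=D^2+\beta j.\]
The \emph{direction} $\theta_p$ of a red point other than the root is $\theta_j$ for the $j$th guard, $-e_2$ for the anchor, and $e_2$ otherwise.

We declare the following facets \emph{forbidden}:
\begin{itemize}
\item $F_0$ for the column points, and $F_1$ for the row points;
\item $G(\theta_p)$ for each guard $p$ and for the anchor;
\item all top facets other than $F_1$ for all grid points except the root and the anchor.
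\end{itemize}
The blue points of $P$ are the points $p^F$ with $p$ red and $F$ not forbidden for $p$. All red points are close to $c$, and the points $c^F$ are distinct. So $p^F\notin P$ if $F$ is forbidden for $p$. Call a nonempty set $R$ of red points \emph{feasible} if none of its points sees a forbidden facet, that is, if $B(R)\subseteq P$.

\begin{lemma}\label{lem:feasible}
If $R$ consists of a supported set and all guards, then $R$ is feasible.
\end{lemma}
\begin{proof}
Every red point $p$ other than the root satisfies
\[\tp_p(\xi)=\lambda W^2-2W\langle\theta_p,\xi\rangle+O(\nu^7+\nu^3|\xi|),\]
and the error in~\eqref{eq:topbot} is absorbed in this estimate. Suppose that $p$ is nearest at a point of a top facet with coordinate $\xi$. Comparison with the root gives $|\xi|\geq W/3$. Comparison with the guards then gives
\[\langle\theta_p,\xi\rangle\geq\max_{\theta\in\Theta}\langle\theta,\xi\rangle-O(|\xi|/\nu)\geq|\xi|\cos\alpha.\]
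By the choice of $\alpha$, the restrictions in the second and third item are respected.

Let $p\in R$ be a row point. Its slope is a convex combination of the slopes of two members of $R$ in its row, which are not row points. By~\eqref{eq:saddle}, at every $\xi$ one of them has a top value of at most $\tp_p(\xi)-\eta$. For $|\xi|\leq\nu^7$ this margin exceeds the errors.

For larger $\xi$ we use the guards. The convex hull of $\Theta$ contains $e_2$ and the ball of radius $1/2$ around $0$. So the convex hull of $W\Theta$ contains the ball of radius $(W-y)/2$ around $ye_2$ for $0\leq y\leq W$, and hence the ball of radius $\nu^2$ around the slope of $p$. Some guard therefore has a top value of at most
\[\tp_p(\xi)+O(\nu^8)-2\nu^2|\xi|\leq\tp_p(\xi)-|\xi|.\]
Thus $p$ sees no top facet. The same argument with $\bt$, the two ends of the column and the margin $\beta\eta$ shows that no column point sees $F_0$.
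\end{proof}

\begin{lemma}\label{lem:supported}
The grid points of every feasible set $R$ form a supported set.
\end{lemma}
\begin{proof}
Let $R_v$ be the set of points of $R$ nearest to $v$. Looking at points close to $v$, we find that every top facet is seen by a member of $R_v$. The values $\tp_p(0)$ of the root, the anchor and each guard differ by at least $1$ from those of all other red points. So $R_v$ is the root, the anchor, a single guard, or a set of other grid points. In the last three cases, some top facet is forbidden for all of $R_v$. Hence $R$ contains the root.

Put $\kappa=\nu^{-5}$. Suppose that a row point $p=(i,y)\in R$ has no member of $R$ on one side in its row. Take $\xi=\lambda ye_2\pm\kappa e_1$, with the sign pointing to that side. This is the coordinate of a point of $F_1$ close to $v$. A grid point $(i',y')$ has top value
\[-\lambda y^2+\lambda(y'-y)^2\mp2\kappa\mu i'-\eta'\]
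at $\xi$. Since $\eta\ll\kappa\ll1/\nu$, the minimum over the grid points of $R$ is attained at $p$, with a margin of order $\kappa$. Every guard has top value at least
\[-\lambda y^2+\lambda(W-y)^2-D^2/\beta-O(1)\geq-\lambda y^2+D^2/2.\]
So $p$ sees $F_1$, a contradiction.

Finally, suppose that $R$ contains a column point in column $i$, but lacks the highest or the lowest grid point of this column. Then the member $p$ of $R$ that is last in this direction is a column point. Take $\xi=\beta\lambda ie_1\pm\kappa e_2$, with the sign pointing in this direction. This is the coordinate of a point of $F_0$ close to $z$. A grid point $(i',y')$ has bottom value
\[\beta\lambda\mu\bigl((i'-i)^2-i^2\bigr)\mp2\kappa y'+\beta\eta'\]
at $\xi$. Since $\eta\ll\kappa\ll1/W$, the minimum over the grid points of $R$ is attained at $p$, again with a margin of order $\kappa$. Every guard has bottom value at least $D^2-O(W\nu)\geq D^2/2$. So $p$ sees $F_0$, a contradiction.
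\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Under the assumption made above, Lemmas~\ref{lem:sees} and~\ref{lem:feasible} show that $P$ induces $K$. They also show that a closed set $Z$ yields a reduced training set with $O(|Z|)$ points, since the numbers of guards and facets are constant. By Lemmas~\ref{lem:sees} and~\ref{lem:supported}, a reduced training set $Q$ yields a closed set with at most $|Q|$ gates. The two optima thus agree up to a constant factor, and $|P|=\Theta(\nu)$. This gives the hardness of approximation, and with it \NP-completeness.

It remains to treat all $K$ of rank at least four. If $K$ contains a line, we place all points in the orthogonal complement of its lineality space. The section of $K$ with this subspace has the same rank, so we may assume that $K$ has a vertex $v$. If some facet misses $v$, then the rank is $d+1$, so $d\geq3$ and we are done.

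Otherwise $K$ is a pointed cone, say with apex $0$, and its rank is $d\geq4$. The interiors of $K$ and of its dual cone intersect. (A vector separating them would have nonpositive inner product with itself.) Choose a generic rational point $c$ in the intersection. Then $K'=K\cap(c+c^\perp)$ is a polytope of dimension $d-1\geq3$. By genericity, $c$ lies on a segment from a vertex of $K'$ to the relative interior of a facet.

Construct the red points for $K'$ with this center $c$. Replace each red point $c+w$ by
\[p=\frac{(1-\tau)c+w}{1+\tau},\qquad\text{where }\tau=\frac{|w|^2}{4|c|^2},\]
and take mirror images in the facets of $K$. All red points now have norm $|c|$, so their Voronoi cells are cones. Which facets they see is therefore decided on $K'$. For $q\in c+c^\perp$ we have
\[|q-p|^2-|q-c|^2=\frac{|q-c-w|^2-|q-c|^2}{1+\tau}.\]
Since $\tau=O(\rho^2\nu^8)$, the estimate~\eqref{eq:topbot} still holds with the stated error. Hence Lemmas~\ref{lem:feasible} and~\ref{lem:supported} remain valid, and the theorem follows.
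\end{proof}

\end{document}
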